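\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\dd}{\mathsf{d}}

\begin{document}

\title{The Spectral Gap Inequality for Gibbs measures with a slowly growing single-well phase.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that an interaction can create a spectral gap which the one site measure does not have. We consider real spins on $\Z^d$ with an even gradient interaction whose second derivative lies between two positive constants, and a single-well phase with bounded second derivative. The phase need not be convex, and the coupling need not be small. If the derivative of the phase behaves like that of $|x|^s$ at infinity, $0<s<2$, then the Gibbs measures obtained from periodic boundary conditions satisfy the Spectral Gap inequality if and only if $d\geq2$ or $s\geq2/3$, and they satisfy no $q$ Log-Sobolev inequality. For $d=1$ and $s<2/3$ we prove matching stretched exponential bounds on the spin autocorrelation, with exponent $(2+s)/(4-2s)$. The same threshold holds for radial functions in a model with spins in the Heisenberg group.
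\end{abstract}

\section{Introduction}
Coercive inequalities for a Gibbs measure are usually inherited from a single site. One assumes the inequality for a one site measure, and shows that the interaction does not destroy it. Here we study the opposite situation, in which the one site measure fails the inequality and the interaction has to produce it.

\subsection{Coercive inequalities and the growth of the phase.}
The question comes from the work of Papageorgiou \cite{Pa} on chains of spins in the Heisenberg group $\mathbb{H}$. There the one site Log-Sobolev inequality is replaced by a U-bound, in the sense of \cite{H-Z}, that is not uniform in the boundary conditions. For a class of weak interactions, the Log-Sobolev inequality for the Gibbs measure is then reduced to the same inequality for its five site marginals. The first example proposed for this U-bound \cite[Remark 2.1(i)]{Pa} has phase and interaction
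\begin{equation}\label{example}
\phi(x)=\dd(x)^s,\quad s<2,\qquad V(x,y)=(\dd(x)-\dd(y))^2,
\end{equation}
where $\dd$ is the Carnot-Carath\'eodory distance from the identity. The measure $e^{-\phi}dx$ has no Log-Sobolev inequality, and for $s<1$ it has no spectral gap. Which inequalities hold for the Gibbs measure is not decided in \cite{Pa}. We answer this for real spins, and for radial functions in (\ref{example}) with $s>0$. The Log-Sobolev inequality always fails. The spectral gap survives below $s=1$, down to $s=2/3$ on $\Z$ and for all $s>0$ in higher dimensions.

The known criteria for unbounded spins, such as \cite{Z,B-H,Y,G-R,O-R,B-B,K-P}, require the inequality in question at a single site. For heavy tailed phases with bounded interactions, Roberto \cite{R} proved polynomial and stretched exponential rates of convergence. For convex phases the problem belongs to the theory of log-concave measures, see \cite{B-K}. There the Kannan-Lov\'asz-Simonovits conjecture, of which proofs have recently been announced (see \cite{Po}), reduces the spectral gap to a covariance bound. However, a convex confining phase grows at least linearly. For certain non-convex potentials that are mixtures of uniformly convex ones, Poincar\'e inequalities for odd functions are proved in \cite{B-C-S}. None of these results gives a spectral gap for a sublinear phase.

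It is well known that weak pinning of an interface produces exponential decay of correlations in space, see e.g.\ \cite{I-V}. Decay in time is a different matter: for a pinned one dimensional polymer it is only stretched exponential \cite{C-M-T}. The droplet theory of Huse and Fisher \cite{H-F}, formulated for the Ising model, predicts exponential decay when the cost of a large fluctuation is at least proportional to its lifetime. Our theorems confirm this principle for the present models, including the borderline case. The use of monotonicity to study relaxation is classical, see \cite{M-O}, and the idea of following a linear statistic of an interface is taken from \cite{W,C-M-T}.

\subsection{Infinite dimensional setting.}

\textit{The Lattice.} We work on $\Z^d$ and on the tori $\Lambda_N=(\Z/N\Z)^d$, $N\geq3$. We write $|i-j|$ for the graph distance, $i\sim j$ for neighbours, and $(\tau_ix)_j=x_{i+j}$.

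\textit{The Hamiltonian.} The spins are real and
$$H(x)=\sum_i\phi(x_i)+\sum_{\{i,j\}:\,i\sim j}V(x_i-x_j).$$
Throughout, $V\in C^2(\R)$ is even with $0<J_-\leq V''\leq J_+$. We set $G_i(x)=\sum_{k\sim i}V'(x_k-x_i)$, so that $\partial_iH=\phi'(x_i)-G_i$. On the torus, for any numbers $w_i$,
\begin{equation}\label{sumparts}
\sum_iw_i\,\partial_iH=\sum_iw_i\phi'(x_i)+\sum_{\{i,k\}:\,i\sim k}(w_i-w_k)V'(x_i-x_k).
\end{equation}

\textit{The Gibbs measures.} Let $\nu_N$ be the probability measure on $\R^{\Lambda_N}$ with density proportional to $e^{-H}$. A Gibbs measure is a solution on $\R^{\Z^d}$ of the DLR equations for $H$. It is \textit{tempered} if $\sup_i\nu x_i^2<\infty$. A \textit{periodic Gibbs measure} is a weak limit point of $(\nu_N)$. Under our hypotheses such limit points exist and have all moments, by Lemma \ref{moments}. They solve the DLR equations because the local specification is continuous in the boundary conditions. We denote covariances by $\nu(f;g)$.

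\textit{The inequalities.} A function is \textit{local} if it depends on finitely many spins and is $C^1$ with bounded gradient. The $q$ Spectral Gap and $q$ Log-Sobolev inequalities ask that, for all local $f$,
\begin{align}
\nu|f-\nu f|^q&\leq\mathfrak{C}\sum_i\nu|\partial_if|^q,\tag{SGq}\\
\nu\Big(|f|^q\log\frac{|f|^q}{\nu|f|^q}\Big)&\leq\mathfrak{C}\sum_i\nu|\partial_if|^q.\tag{LSq}
\end{align}
The Spectral Gap inequality is (SG2). The symbol $|\nabla f|$ always denotes the Euclidean norm.

\textit{The dynamics.} On the torus, $P_t$ is the semigroup of
$$dX_i=\big(G_i(X)-\phi'(X_i)\big)dt+\sqrt2\,dB_i.$$
It is symmetric and ergodic in $L^2(\nu_N)$, with Dirichlet form $\E(f,g)=\nu_N(\nabla f\cdot\nabla g)$.

\begin{Remark}\label{facts}
We will use the following standard facts on the torus. They hold under hypotheses (H1) and (H2) of the next section.

(a) Since $\partial_i\partial_kH\leq0$ for $i\neq k$, increasing functions are positively correlated under $\nu_N$ (the FKG inequality), and $y\mapsto\nu_N(f\,|\,x_i=y)$ is increasing when $f$ is, see \cite{K-R}. For the same reason the equation for $X$ obeys the pathwise comparison principle, so $P_t$ preserves increasing functions. Here increasing means non-decreasing in each variable.

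(b) For Lipschitz $f,g$ we have $\E(P_tf,P_tf)\leq\E(f,f)$, $\E(P_tf,g)=\E(f,P_tg)$ and
$$\nu_N(P_tf;g)=\int_t^\infty\E(P_rf,g)\,dr.$$
The function $t\mapsto\nu_N(f;P_tf)$ is the Laplace transform of a positive measure.

(c) If $\mathrm{Hess}\,H\geq-\kappa$, then $|\nabla P_tF|^2\leq C_\kappa t^{-1}P_t(F^2)$ for $0<t\leq1$ and bounded $F$, with $C_\kappa$ independent of $N$. This follows from the reverse local Poincar\'e inequality \cite[Section 4.7]{B-G-L}.
\end{Remark}

\section{Main results.}
We make the following hypotheses on the phase.

\medskip\noindent
\textbf{(H1)}: $\phi\in C^2(\R)$, $\phi(0)=0$, $\phi''$ is bounded, and $\phi''\geq-\kappa$ with $\kappa>0$.

\medskip\noindent
\textbf{(H2)}: \textit{Single well.} For $x\neq0$ we have $x\phi'(x)\geq\rho(|x|)$, where $\rho:(0,\infty)\to(0,\infty)$ is non-decreasing and tends to infinity.

\medskip\noindent
\textbf{(H3)}: \textit{Growth.} For some $a>0$ and all $r\geq2$ we have $\rho(r)\geq a\gamma(r)$, where
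$$\gamma(r)=\begin{cases}r^s\ \text{ for some }s\in(0,2/3]&\text{if }d=1,\\ \log r&\text{if }d=2,\\ 1&\text{if }d\geq3.\end{cases}$$

For $d\geq3$, (H3) follows from (H2). We put
$$\alpha=\frac{2+s}{4-2s}\quad\text{if }d=1,\qquad\alpha=1\quad\text{if }d\geq2.$$
Thus $1/2<\alpha\leq1$, and for $d=1$ we have $\alpha=1$ exactly when $s=2/3$. We call $d,J_\pm,\kappa,\rho,a,s$ the \textit{data}. The upper bound on $\phi''$ is not part of the data. Except in Section \ref{seclower}, positive constants $c,C$ and the meaning of ``$K$ large'' depend only on the data. Note that $\phi(-x)$ satisfies the hypotheses with the same data.

\begin{theorem}\label{thmgap}
Assume (H1)-(H3), with $s=2/3$ if $d=1$. Then every periodic Gibbs measure $\nu$ satisfies
$$\big(\nu|f-\nu f|^q\big)^{1/q}\leq Cq\,\big(\nu|\nabla f|^q\big)^{1/q}$$
for all local $f$ and all $q\geq1$. In particular $\nu$ satisfies (SGq) for every $q\in[1,2]$.
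\end{theorem}

This will be deduced from the following estimate, which also covers $s<2/3$.

\begin{theorem}\label{thmdecay}
Assume (H1)-(H3). There are $C,\lambda>0$, depending only on the data, such that for all local $f$ and all $t\geq0$
$$\limsup_{N\to\infty}\nu_N(f;P_tf)\leq Ce^{-\lambda t^\alpha}\sum_i\|\partial_if\|_\infty^2.$$
\end{theorem}

The threshold $2/3$ and the exponent $\alpha$ are optimal.

\begin{theorem}\label{thmlower}
Assume (H1), (H2), and that $\phi(x)\leq A(1+x^s)$ for all $x\geq0$, where $0<s<2$.
\begin{itemize}
\item[(a)] No tempered Gibbs measure satisfies (LSq), for any $q\in(1,2]$.
\item[(b)] If $d=1$ and $s<2/3$, no tempered Gibbs measure satisfies (SG2).
\item[(c)] If $d=1$, $s<2/3$ and (H3) holds with the same $s$, there is $C<\infty$ such that
$$\liminf_{N\to\infty}\nu_N(x_0;P_tx_0)\geq e^{-Ct^\alpha}\qquad\text{for all }t\geq1.$$
\end{itemize}
\end{theorem}

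For instance, for $\phi(x)=(1+x^2)^{s/2}-1$ with $0<s<2$, a periodic Gibbs measure has a spectral gap if and only if $d\geq2$ or $s\geq2/3$, whatever the values of $J_\pm$. For $d\geq2$, Theorem \ref{thmgap} even covers $\phi(x)=\log^2(2+x^2)-\log^22$.

For the model (\ref{example}), call a function \textit{radial} if it is a local function of the distances $\dd(x_i)$. In the inequalities, $\partial_i$ is replaced by the sub-gradient at site $i$, and tempered means $\sup_i\nu\,\dd(x_i)^2<\infty$.

\begin{corollary}\label{corH}
Consider spins in $\mathbb{H}$ on $\Z^d$, with phase $\dd(x)^s$, $0<s<2$, and nearest neighbour interaction $J(\dd(x)-\dd(y))^2$, where $J>0$ is arbitrary. If $d\geq2$ or $s\geq2/3$, there is a translation invariant tempered Gibbs measure that satisfies (SGq) on radial functions for all $q\in[1,2]$. Otherwise (SG2) fails on radial functions for every tempered Gibbs measure. In all cases (LSq), $q\in(1,2]$, fails on radial functions for every tempered Gibbs measure.
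\end{corollary}

\begin{Remark}
Here is the heuristic behind the threshold. A plateau of height $K$ sinks with speed $K^{s-1}$, so it lives for a time $K^{2-s}$. To resist diffusion for that long it needs width $\ell=K^{1-s/2}$. Its energy is then $\ell^dK^s$, and this is at least the lifetime exactly when $d\geq2$ or $s\geq2/3$.

The gap is an infinite volume effect. On a torus, lifting all spins by $K$ costs only $O(N^dK^s)$. So for $s<1$ the measure $\nu_N$ has no exponential moments, and therefore no spectral gap, for any $N$.
\end{Remark}

We now describe the proof. On the torus let
$$\Gamma_t(j)=\nu_N(P_tx_0;x_j)\geq0,\qquad\chi(t)=\sum_j\Gamma_t(j).$$
If $f$ is Lipschitz and $\tilde f=\sum_i\|\partial_if\|_\infty x_i$, then $\tilde f\pm f$ are increasing, so $\nu_N(\tilde f-f;P_t(\tilde f+f))\geq0$. By the symmetry of $P_t$ this gives, as in \cite{N},
\begin{equation}\label{newman}
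\nu_N(f;P_tf)\leq\sum_{i,j}\|\partial_if\|_\infty\|\partial_jf\|_\infty\Gamma_t(j-i)\leq\chi(t)\sum_i\|\partial_if\|_\infty^2.
\end{equation}
It is therefore enough to estimate $\chi$. Let $M=\sum_ix_i$ and
$$g_t^i=\partial_iP_tM\geq0,\qquad m(t)=\nu_Ng_t^0,\qquad\text{so that}\qquad\chi(t)=\nu_N(P_tM;x_0)=\int_t^\infty m(r)\,dr.$$
We isolate the part of this integral that is carried by large spins near the origin. Put
$$\omega_K(j)=e^{-(|j|-K^3)_+},\qquad W_K(x)=\sum_j\omega_K(j)(x_j-K)_+,$$
$$\B_K=\{W_K(x)\geq1\}\cup\{W_K(-x)\geq1\},\qquad R(t,K)=\int_t^\infty\nu_N(g_r^0\I_{\B_K})\,dr.$$
Both $\chi$ and $R$ are non-increasing in $t$, and $R\leq\chi$. The first proposition says that $\chi$ contracts unless $R$ is comparable to it. It is proved in Section \ref{secpoinc}.

\begin{proposition}\label{prop1}
Assume (H1) and (H2). Then $\chi(t)\leq C/(1+t)$. For every large $K$ there is $\mu_K\in(0,1)$, depending only on $K$ and the data, such that for all $N$ and $t\geq0$
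$$\chi(t+1)\leq(1-\mu_K)\chi(t)+5\mu_KR(t,K).$$
\end{proposition}

The second proposition says that spins above height $K$ come, up to a small relative error, from spins that were above height $2K$ a time
$$u_K=\frac{40K^2}{a\gamma(K)}$$
earlier. It is proved in Section \ref{secsweep}. We write $\bar\chi$ and $\bar R$ for the upper limits of $\chi$ and $R$ as $N\to\infty$.

\begin{proposition}\label{prop2}
Assume (H1)-(H3). There is $c_*>0$ such that, with $\delta_K=\exp(-c_*u_K^\alpha)$, for all large $K$ and all $t\geq0$,
\begin{align}
\bar R(0,K)&\leq\delta_K,\label{R0}\\
\bar R(t+u_K,K)&\leq K^{3d+2}\big(\delta_K\bar\chi(t)+\bar R(t,2K)\big).\label{Rrec}
\end{align}
\end{proposition}

\begin{proof}[\textbf{Proof of Theorem \ref{thmdecay}}]
Let $K_0$ be large, and set
$$K_k=2^kK_0,\qquad t_k=u_{K_0}+\dots+u_{K_k},\qquad\Pi_k=(K_0\cdots K_k)^{3d+2}.$$
For large $K$ we have $u_{2K}\geq2u_K$ and $u_K\geq K$. Hence $t_k\leq2u_{K_k}$. Since also $\log\Pi_k\leq C(\log K_k)^2$, we obtain, for $K_0$ large and $c_1=c_*/4$,
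$$\Pi_k\delta_{K_k}\leq e^{-c_1t_k^\alpha}\quad(k\geq0),\qquad\sum_{k\geq0}e^{-c_1t_k^\alpha/2}\leq\frac1{10}.$$
Fix such a $K_0$. Given $t\geq0$, let $n$ be the first index with $t_n>t$. Apply (\ref{Rrec}) at the levels $K_0,\dots,K_{n-1}$, and then (\ref{R0}) at the level $K_n$. This gives
\begin{equation}\label{iter}
\bar R(t,K_0)\leq\sum_{k<n}\Pi_k\delta_{K_k}\bar\chi(t-t_k)+\Pi_n\delta_{K_n}\leq\sum_{k<n}e^{-c_1t_k^\alpha}\bar\chi(t-t_k)+e^{-c_1t^\alpha}.
\end{equation}
Let $\mu=\mu_{K_0}$, and choose $\lambda\in(0,c_1/2]$ with $e^\lambda(1-\mu/2)\leq1-\mu/4$. For $T\geq1$ the quantity $Q=\sup_{t\leq T}e^{\lambda t^\alpha}\bar\chi(t)$ is finite. As $t^\alpha\leq(t-t_k)^\alpha+t_k^\alpha$, inequality (\ref{iter}) yields $e^{\lambda t^\alpha}\bar R(t,K_0)\leq Q/10+1$ for $t\leq T$. By Proposition \ref{prop1}, for such $t$,
$$e^{\lambda(t+1)^\alpha}\bar\chi(t+1)\leq e^\lambda\big((1-\mu)Q+\mu Q/2+5\mu\big)\leq(1-\mu/4)Q+5\mu e^\lambda.$$
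On $[0,1]$ we have $\bar\chi\leq C$. Therefore $Q\leq e^\lambda\max(C,20)$ for every $T$, and the theorem follows from (\ref{newman}).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thmgap}}]
Here $\alpha=1$. We use Ledoux's semigroup argument \cite{L}. Let $g$ be local with $0\leq g\leq1$, and let $k_N(t)=\nu_N(g;P_tg)$. By Remark \ref{facts}(b) and H\"older's inequality, $k_N(1)\leq k_N(0)^{1-1/t}k_N(t)^{1/t}$ for $t\geq1$. Let $N\to\infty$ along the sequence that defines $\nu$, and then let $t\to\infty$. Theorem \ref{thmdecay} gives $\limsup k_N(1)\leq e^{-\lambda}\nu(g;g)$. By Remark \ref{facts}(c),
$$k_N(0)-k_N(1)=\int_0^1\E(g,P_tg)\,dt\leq C\nu_N|\nabla g|.$$
Hence $\nu(g;g)\leq C\nu|\nabla g|$.

Now let $f$ be local with median $0$. Let $\theta$ be a non-decreasing $C^1$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $r,\varepsilon>0$ take $g=\theta((f-r)/\varepsilon)$. Since $\nu(g=0)\geq1/2$,
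$$\nu(f\geq r+\varepsilon)\leq\nu g^2\leq2\nu(g;g)\leq C\varepsilon^{-1}\nu\big(\theta'((f-r)/\varepsilon)|\nabla f|\big).$$
Multiply by $qr^{q-1}$, integrate over $r>0$, and let $\varepsilon\to0$. We get $\nu f_+^q\leq Cq\,\nu(f_+^{q-1}|\nabla f|)$. By H\"older's inequality, $(\nu f_+^q)^{1/q}\leq Cq(\nu|\nabla f|^q)^{1/q}$. The same holds for $f_-$, and replacing the median by the mean costs a factor $2$. Finally, $|\nabla f|^q\leq\sum_i|\partial_if|^q$ when $q\leq2$.
\end{proof}

\section{Poincar\'e type Inequality.}\label{secpoinc}
In this section we assume (H1) and (H2). In Sections \ref{secpoinc}--\ref{secsweep} we write $\nu$ for $\nu_N$.

\begin{lemma}\label{moments}
We have $\nu\phi'(x_0)=0$. Moreover $\nu|x_0|^n\leq C_n$ for every $n\geq1$, and $\nu(\phi'(x_0)\I_{x_0>0})\geq c_0$, where $C_n,c_0>0$ depend only on $n$ and the data.
\end{lemma}
\begin{proof}
By (H2), $\phi(x)/\log|x|\to\infty$, so all moments of $\nu_N$ are finite. Integration by parts gives $\nu\theta'(x_i)=\nu(\theta(x_i)\partial_iH)$ for the functions $\theta$ used below. Sum over $i$ and use (\ref{sumparts}) with $w_i=\theta(x_i)$. For $\theta=1$ we get $\nu\phi'(x_0)=0$. For increasing $\theta$ the edge terms are non-negative, so $\theta(x)=x|x|^n$ gives
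$$\nu\big(|x_0|^n\rho(|x_0|)\big)\leq(n+1)\nu|x_0|^n.$$
If $\rho(r_n)\geq2(n+1)$, it follows that $\nu|x_0|^n\leq2r_n^n$.

Next take $\theta(x)=\max(-\delta,\min(x,\delta))$. Then
$$\nu(|x_0|<\delta)\leq\delta\,\nu|\partial_0H|\leq\delta\big(\nu|\phi'(x_0)|+C\big).$$
If $\nu|\phi'(x_0)|\leq1$, there are therefore $\delta,r>0$, depending only on the data, with $\nu(\delta\leq|x_0|\leq r)\geq1/2$. In that case $\nu|\phi'(x_0)|\geq\rho(\delta)/(2r)$. So $\nu|\phi'(x_0)|$ is always bounded below. Since $\phi'(x_0)$ has mean zero and the sign of $x_0$, we have $\nu(\phi'(x_0)\I_{x_0>0})=\frac12\nu|\phi'(x_0)|$.
\end{proof}

The next lemma replaces convexity of the phase. Although $\phi'$ is not increasing, its covariance with an increasing function behaves as if it were.

\begin{lemma}\label{single}
Let $\zeta_K(x)=\mathrm{sgn}(x)(|x|-K)_+$. For all large $K$, every site $i$ and every increasing Lipschitz function $f$,
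\begin{equation}\label{singleineq}
\nu(f;x_i)\leq C_0K^2\,\nu(f;\phi'(x_i))+5\,\nu(f;\zeta_K(x_i)),
\end{equation}
where $C_0$ depends only on the data.
\end{lemma}
\begin{proof}
Write $x=x_i$. The function $F(y)=\nu(f\,|\,x=y)$ is increasing. For square integrable $U$, Fubini's theorem gives
$$\nu(f;U(x))=\int\nu(\I_{x>y};U(x))\,dF(y).$$
So it suffices to prove (\ref{singleineq}) for $f=\I_{x>y}$. Replacing $x$ by $-x$ if necessary, we may assume $y\geq0$. Put
$$\pi=\nu(x>y),\qquad\Phi=\nu(\I_{x>y};\phi'(x))=\nu(\phi'(x)\I_{x>y}),\qquad\Psi=\nu(\I_{x>y};\zeta_K(x)).$$
Let $\delta=c_0/(4\kappa)$. We split the event $\{x>y\}$ into three parts.

First, $\nu(y<x\leq\delta)\leq4\Phi/c_0$. This is trivial if $\Phi\geq c_0/2$. Otherwise $\nu(\phi'(x)\I_{0<x\leq y})>c_0/2$ by Lemma \ref{moments}, so $\phi'(z)>c_0/2$ for some $z\in(0,y]$. By (H1), $\phi'\geq c_0/4$ on $(y,\delta]$, and the claim follows.

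Second, $\phi'\geq\rho(\delta)/(2K)$ on $[\delta,2K]$, so $\nu(y\vee\delta<x\leq2K)\leq CK\Phi$.

Third, $\Psi\geq K\nu(x>y\vee2K)-\pi\,\nu|x|$. For $K\geq2\nu|x|$ this gives $\nu(x>y\vee2K)\leq\Psi/K+\pi/2$.

Adding the three bounds, we get $\pi\leq CK\Phi+2\Psi/K$. Since $|x-\zeta_K(x)|\leq K$,
$$\nu(\I_{x>y};x)\leq2K\pi+\Psi\leq C_0K^2\Phi+5\Psi.\qedhere$$
\end{proof}

\begin{lemma}\label{apriori}
For every $n$ we have $\Gamma_t(j)\leq C_n(1+t+|j|)^{-n}$, uniformly in $N$.
\end{lemma}
\begin{proof}
We have $-\partial_t\Gamma_t(k)=\nu(\partial_kP_tx_0)=\nu(P_tx_0;\partial_kH)\geq0$. In particular $\Gamma_t(k)\leq\Gamma_0(k)\leq C$. Fix $j$ and a large $K$, and set
$$\varepsilon=\frac1{8dJ_+C_0K^2},\qquad w_k=e^{-\varepsilon|k-j|},\qquad Y(t)=\sum_kw_k\Gamma_t(k).$$
Then $\sum_kw_k\leq CK^{2d}$. By (\ref{sumparts}),
$$-Y'(t)=\sum_kw_k\,\nu(P_tx_0;\phi'(x_k))+\sum_{\{k,l\}:\,k\sim l}(w_k-w_l)\,\nu(P_tx_0;V'(x_k-x_l)).$$
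The functions $J_+(x_k+x_l)\pm V'(x_k-x_l)$ are increasing. So the last covariance is at most $J_+(\Gamma_t(k)+\Gamma_t(l))$ in absolute value. As $|w_k-w_l|\leq2\varepsilon\min(w_k,w_l)$, the second sum is at least $-4dJ_+\varepsilon Y(t)$.

To the first sum we apply Lemma \ref{single}. By the Cauchy-Schwarz inequality and Lemma \ref{moments}, $\nu(P_tx_0;\zeta_K(x_k))$ decays faster than any power of $K$. Thus, for every $n$,
\begin{equation}\label{Yineq}
-Y'(t)\geq\frac1{2C_0K^2}\big(Y(t)-C_nK^{-n}\big).
\end{equation}
At $t=0$ the left side equals $w_0$. Hence $\Gamma_0(j)\leq Y(0)\leq C_nK^{-n}+CK^2e^{-c|j|/K^2}$, and for large $|j|$ we take $K=|j|^{1/3}$. Integrating (\ref{Yineq}) gives $\Gamma_t(j)\leq C_nK^{-n}+CK^{2d}e^{-ct/K^2}$, and for large $t$ we take $K=t^{1/3}$. Since $n$ is arbitrary, the two bounds prove the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop1}}]
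The bound on $\chi$ follows by summing Lemma \ref{apriori} over $j$. By (\ref{sumparts}), $\sum_i\phi'(x_i)=\sum_i\partial_iH$. Translation invariance and integration by parts then give
$$\nu(P_tM;\phi'(x_0))=N^{-d}\sum_i\nu(P_tM;\partial_iH)=m(t).$$
Since $\{|x_0|>K+1\}\subset\B_K$, we also have
$$\nu(P_tM;\zeta_{K+1}(x_0))=\int_t^\infty\nu(g_r^0\I_{|x_0|>K+1})\,dr\leq R(t,K).$$
So Lemma \ref{single}, applied to $f=P_tM$ at the level $K+1$, yields $\chi(t)\leq Dm(t)+5R(t,K)$ with $D=C_0(K+1)^2$. Integrating over $[t,t+1]$ and using the monotonicity of $\chi$ and $R$, we get
$$\chi(t+1)\leq D\big(\chi(t)-\chi(t+1)\big)+5R(t,K).$$
This is the claim, with $\mu_K=1/(1+D)$.
\end{proof}

\section{Relaxation of large spins.}\label{secrelax}
In this section and the next we assume (H1)-(H3), $K$ is large, $u=u_K$ and $N^2\geq u$. Note that $u\leq CK^2$. We set $\beta=2dJ_+e^2+\kappa+1$. The weights satisfy $\omega_K(j)\leq e^{|j-k|}\omega_K(k)$, and hence
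\begin{equation}\label{weights}
\sum_j\omega_K(j)e^{-2|j-k|}\leq C\omega_K(k).
\end{equation}
Since $\beta u\leq CK^2$, we also have
\begin{equation}\label{far}
e^{\beta u}\sum_{|k|>2K^3}\omega_K(k)\leq e^{-K^3/2}.
\end{equation}

Let $Z$ be the dynamics without phase, driven by the same Brownian motions:
$$dZ_j=G_j(Z)\,dt+\sqrt2\,dB_j,\qquad Z(0)=0,\qquad\xi_j=\sup_{t\leq u}|Z_j(t)|.$$
The exponent $\alpha$ comes from the following estimate.

\begin{lemma}\label{noise}
We have $\mathbb{E}\xi_j\leq K/8$ and $\mathbb{P}(\xi_j>K/4)\leq e^{-cu^\alpha}$.
\end{lemma}
\begin{proof}
Shift $B$ by a Cameron-Martin path $h$. The resulting change $z$ of $Z$ solves
$$\dot z_j=\sum_{k\sim j}J_{jk}(t)(z_k-z_j)+\sqrt2\,\dot h_j,\qquad z(0)=0,$$
with $J_{jk}(t)=J_{kj}(t)\in[J_-,J_+]$. The fundamental solution $p$ of the homogeneous equation satisfies Nash's estimate
$$\sum_kp(t,j;r,k)^2\leq C(1+t-r)^{-d/2}\qquad(0\leq t-r\leq N^2).$$
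(See \cite{G-O-S} for its use in gradient models. As a function of $k$, $p$ is a probability vector. Its squared $\ell^2$ norm decreases in $t-r$ at a rate at least $2J_-$ times its discrete Dirichlet energy, and Nash's inequality on the torus gives the bound.)

By Duhamel's formula and the Cauchy-Schwarz inequality, $|z_j(t)|\leq\sigma\|\dot h\|_{L^2}$ for $t\leq u$, where
$$\sigma^2=C\int_0^u(1+t)^{-d/2}dt,\qquad c\leq\sigma^2\leq CK.$$
So $Z_j(t)$ and $\xi_j$ obey Gaussian concentration with variance parameter $\sigma^2$.

Since $\sum_jG_j=0$, translation invariance gives $\mathbb{E}Z_j(t)=0$. Hence $\mathbb{E}Z_j(t)^8\leq C\sigma^8$ for $t\leq u$. By the equation for $Z$, the same bound holds for the supremum of $|Z_j|$ over any subinterval of $[0,u]$ of length one. Therefore $\mathbb{E}\xi_j\leq Cu^{1/8}\sigma\leq CK^{3/4}\leq K/8$, and
$$\mathbb{P}(\xi_j>K/4)\leq\exp\big(-K^2/(128\sigma^2)\big).$$
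Finally, $K^2/\sigma^2$ is of order $K^{1+s/2}$ for $d=1$, of order $K^2/\log K$ for $d=2$, and of order $K^2$ for $d\geq3$. In each case this is the order of $u^\alpha$.
\end{proof}

\begin{lemma}\label{relax}
If $W_{2K}(\tau_ix)<1$ for some $i$ with $|i|\leq2K^3$, then
$$P_u(1\wedge W_K)(x)\leq e^{-cu^\alpha}.$$
\end{lemma}
\begin{proof}
For $|j|\leq6K^3$ we have $\omega_{2K}(j-i)=1$, so $x_j\leq2K+1\leq3K$. For $|j|>6K^3$ we have $\omega_{2K}(j-i)\geq e^{5K^3}\omega_K(j)$. Hence
\begin{equation}\label{initial}
\sum_j\omega_K(j)(x_j-3K)_+\leq e^{-5K^3}.
\end{equation}
Let $v=a\gamma(K)/(16K)$. By (H2) and (H3), $\phi'\geq v$ on $[K/4,4K]$. The function $w(t)=3K-vt$ decreases from $3K$ to $K/2$ on $[0,u]$. Define
$$\eta_k=\xi_k\I_{\xi_k>K/4}+(x_k-3K)_+,\qquad y_j(t)=e^{\beta t}\sum_ke^{-2|j-k|}\eta_k,$$
$$Y_j(t)=Z_j(t)+w(t)+y_j(t).$$
We claim that the process $X$ started at $x$ satisfies $X\leq Y$ on $[0,u]$. Clearly $x\leq Y(0)$. By the pathwise comparison principle it suffices to check that
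$$G_j(Z)-v+\beta y_j\geq G_j(Y)-\phi'(Y_j).$$
The function $G_j$ is unchanged when a constant is added to all spins, and $0\leq y_k\leq e^2y_j$ for $k\sim j$. So $G_j(Y)-G_j(Z)\leq2dJ_+e^2y_j$, and we only need
\begin{equation}\label{super}
\phi'(Y_j)+(\kappa+1)y_j\geq v.
\end{equation}
If $\xi_j\leq K/4$, then $Z_j+w\in[K/4,4K]$, and (H1) gives $\phi'(Y_j)\geq v-\kappa y_j$. If $\xi_j>K/4$, then $y_j\geq\xi_j\geq v$ and $Y_j\geq w>0$, so $\phi'(Y_j)\geq0$. In both cases (\ref{super}) holds, and the claim is proved.

It follows that $(X_j(u)-K)_+\leq(\xi_j-K/2)_++y_j(u)\leq2y_j(u)$. By (\ref{weights}),
$$W_K(X(u))\leq Ce^{\beta u}\sum_k\omega_K(k)\eta_k.$$
We use this bound on the event that $\xi_k\leq K/4$ for all $|k|\leq2K^3$, and the bound $1$ on its complement. By (\ref{initial}), (\ref{far}) and Lemma \ref{noise},
$$P_u(1\wedge W_K)(x)\leq CK^{3d}e^{-cu^\alpha}+Ce^{\beta u-5K^3}+CKe^{-K^3/2}.$$
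This proves the lemma, with a smaller $c$.
\end{proof}

\begin{corollary}\label{tail}
For large $K$ we have $\limsup_{N\to\infty}\nu_N(\B_K)\leq\exp(-cu_K^\alpha)$.
\end{corollary}
\begin{proof}
Let $\pi(K)=\limsup_N\nu_N(W_K\geq1)$. By the invariance of $\nu_N$ and Lemma \ref{relax} with $i=0$,
$$\pi(K)\leq\exp(-cu_K^\alpha)+\pi(2K).$$
By Lemma \ref{moments}, $\nu_NW_K\leq CK^{3d}\nu_N(x_0-K)_+$ tends to $0$ as $K\to\infty$, uniformly in $N$. So we may sum the last inequality over the levels $2^kK$. The same argument applies to $W_K(-x)$.
\end{proof}

\section{Proof of Proposition \ref{prop2}.}\label{secsweep}
Write $b(t,K)=\nu(g_t^0\I_{\B_K})$, so that $R(t,K)=\int_t^\infty b(r,K)\,dr$.

By translation invariance, $N^d\nu(g_t^0)^2=\E(P_tM,P_tM)\leq\E(M,M)=N^d$. Hence $b(t,K)\leq\nu(\B_K)^{1/2}$. Together with Proposition \ref{prop1} this gives, for every $T>0$,
$$R(0,K)\leq T\nu(\B_K)^{1/2}+\chi(T)\leq T\nu(\B_K)^{1/2}+C/T.$$
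So $R(0,K)\leq C\nu(\B_K)^{1/4}$, and (\ref{R0}) follows from Corollary \ref{tail}.

For (\ref{Rrec}) we need the following sweeping out relation.

\begin{lemma}\label{sweep}
Let $U$ be a Lipschitz function with $0\leq U\leq1\wedge W_K$ and $0\leq\partial_jU\leq2\omega_K(j)$ for all $j$. Then, for $t\geq0$,
$$\E(P_{t+u}M,U)\leq CK^{3d}\big(e^{-cu^\alpha}m(t)+b(t,2K)\big).$$
\end{lemma}
\begin{proof}
We have $\E(P_{t+u}M,U)=\sum_i\nu(g_t^i\,\partial_iP_uU)$, where $g_t^i=g_t^0\circ\tau_i\geq0$.

Consider first the sites with $|i|>2K^3$. The derivatives $D_j(r)=\partial X_j(r)/\partial x_i$ solve
$$\dot D_j=\sum_{k\sim j}V''(X_k-X_j)(D_k-D_j)-\phi''(X_j)D_j,\qquad D_j(0)=\I_{j=i}.$$
By comparison, $0\leq D_j(r)\leq e^{\beta r-2|j-i|}$. So (\ref{weights}) gives $\partial_iP_uU\leq Ce^{\beta u}\omega_K(i)$. By (\ref{far}), these sites contribute at most $Ce^{-K^3/2}m(t)$ in total.

For $|i|\leq2K^3$ the factor $e^{\beta u}$ would be too large. We use instead Remark \ref{facts}(c), at time $1$, with $F=P_{u-1}U$. With Jensen's inequality and Lemma \ref{relax} it gives
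$$\partial_iP_uU\leq C\big(P_u(U^2)\big)^{1/2}\leq C\big(P_u(1\wedge W_K)\big)^{1/2}\leq C\big(e^{-cu^\alpha}+\I_{\B_{2K}}\circ\tau_i\big).$$
Each of these sites therefore contributes at most $C(e^{-cu^\alpha}m(t)+b(t,2K))$, and there are at most $CK^{3d}$ of them.
\end{proof}

Let $\Theta$ be equal to $0$ on $(-\infty,-3K]$, equal to $1$ on $[3K,\infty)$, and linear in between. The function
$$U(x)=\Theta(x_0)\,\big(1\wedge W_K(x)\big)$$
satisfies the hypotheses of Lemma \ref{sweep}. Almost everywhere on $\{W_K\geq1,\ |x_0|<3K\}$ we have $\partial_0U\geq1/(6K)$. Moreover $\{|x_0|\geq3K\}\subset\B_{2K}$. Every term of $\E(P_{t+u}M,U)=\sum_i\nu(g^i_{t+u}\partial_iU)$ is non-negative, so
$$\nu(g_{t+u}^0\I_{W_K\geq1})\leq6K\,\E(P_{t+u}M,U)+b(t+u,2K).$$
The reflection $x\mapsto-x$ carries the model to the one with phase $\phi(-x)$, and leaves $m$ and $b$ unchanged. So the event $\{W_K(-x)\geq1\}$ is estimated in the same way. By Lemma \ref{sweep},
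$$b(t+u,K)\leq CK^{3d+1}\big(e^{-cu^\alpha}m(t)+b(t,2K)\big)+2b(t+u,2K).$$
Integrate from $t$ to infinity and use $R(t+u,2K)\leq R(t,2K)$. Letting $N\to\infty$ gives (\ref{Rrec}) for large $K$.\qed

\section{Proof of Theorem \ref{thmlower} and Corollary \ref{corH}.}\label{seclower}
Assume the hypotheses of Theorem \ref{thmlower}. Let $\nu$ be either a tempered Gibbs measure, or $\nu_N$ with $N$ large compared with $K$. Constants may now also depend on $A$, $s$, $q$, on $\sup_i\nu x_i^2$, and on the constant in any inequality assumed for contradiction. Let $\ell=\lceil K^{1-s/2}\rceil$. Let $S$ be the average of the spins at the $n\asymp\ell^d$ sites with $|j|\leq\ell$.

\begin{lemma}\label{shift}
For large $K$ we have $\nu(S\geq4K)\geq\exp(-CnK^s)$.
\end{lemma}
\begin{proof}
Let $h_j=5K\min\big(1,(2-|j|/\ell)_+\big)$ and $\Delta(x)=H(x+h)-H(x)$. This is a sum of at most $Cn$ terms. Since $\phi\geq0$ and $\phi$ decreases on the negative half-line,
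$$\phi(x_j+h_j)-\phi(x_j)\leq A\big(1+(|x_j|+5K)^s\big).$$
The increments $\delta$ of $h$ along edges satisfy $|\delta|\leq5K/\ell\leq5K^{s/2}$, and $V(z+\delta)-V(z)\leq J_+(|z\delta|+\delta^2)$. Hence $\nu\Delta_+\leq C_1nK^s$. By Markov's inequality, the event $F=\{S\geq-K,\ \Delta\leq4C_1nK^s\}$ has probability at least $1/2$. By the DLR equations and a change of variables,
$$\nu(S\geq4K)\geq\nu(F+h)=\nu(\I_Fe^{-\Delta})\geq\tfrac12\exp(-4C_1nK^s).\qedhere$$
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thmlower}}]
(a) Let $p=q/(q-1)\geq2$. By the Herbst argument \cite{B-Z}, (LSq) implies $\nu(f-\nu f\geq r)\leq e^{-cr^p}$ whenever $\sum_i|\partial_if|^q\leq1$. For $f=n^{1/p}S$ this gives $\nu(S\geq4K)\leq e^{-cnK^p}$ for large $K$. As $s<p$, this contradicts Lemma \ref{shift}.

(b) Inequality (SG2) implies $\nu(f-\nu f\geq r)\leq Ce^{-cr}$ whenever $|\nabla f|\leq1$, see \cite[Section 4.4]{B-G-L}. For $f=\sqrt n\,S$ this gives $\nu(S\geq4K)\leq C\exp(-cK^{3/2-s/4})$. Lemma \ref{shift} gives the lower bound $\exp(-CK^{1+s/2})$. The two are incompatible when $s<2/3$.

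(c) Let $\nu=\nu_N$ and $E=K^{1+s/2}$. Since $\{S>2K\}\subset\B_K$, Corollary \ref{tail} and Lemma \ref{shift} show that, for large $K$ and then large $N$,
$$\nu(S>2K)\leq e^{-c_2E},\qquad\nu(S\geq4K)\geq e^{-C_2E}.$$
Define $\theta$ by $e^{2K\theta}=1+e^{C_2E}$, so that $\theta\leq CE/K$, and let
$$f=\exp\big(\theta\min((S-2K)_+,2K)\big)-1.$$
Then $\nu f^2\geq1$. Since $f$ vanishes outside $\{S>2K\}$, we have $(\nu f)^2\leq e^{-c_2E}\nu f^2$. Also
$$\E(f,f)\leq\frac{\theta^2}n\,\nu(1+f)^2\leq\frac{4\theta^2}n\,\nu f^2\leq C_3EK^{s-2}\,\nu f^2.$$
Jensen's inequality for the spectral measure gives $\nu(fP_tf)\geq\exp(-C_3tEK^{s-2})\,\nu f^2$. For large $t$, choose $K$ so that $C_3tK^{s-2}=c_2/2$. Then $E\asymp t^\alpha$ and
$$\nu(f;P_tf)\geq e^{-c_2E/2}-e^{-c_2E}\geq e^{-c_2E}.$$
On the other hand, $\sum_i\|\partial_if\|_\infty\leq\theta e^{2K\theta}\leq e^{CE}$, and $\Gamma_t(j)\leq\Gamma_t(0)$ by the Cauchy-Schwarz inequality. So (\ref{newman}) gives $\Gamma_t(0)\geq e^{-CE}$. This proves (c) for large $t$. The remaining $t\geq1$ follow because $\Gamma_t(0)$ is non-increasing.
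\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{corH}}]
In polar coordinates for the dilations of $\mathbb{H}$, the Haar measure is the product of $r^3dr$, where $r=\dd(x)$, and a finite measure on the unit sphere. So under any Gibbs measure, the distances form a Gibbs measure on $(0,\infty)^{\Z^d}$ with $V(z)=Jz^2$ and phase
$$\psi(r)=r^s-3\log r.$$
Conversely, such a measure together with independent angles is a Gibbs measure on $\mathbb{H}^{\Z^d}$. The sub-gradient of $\dd$ has length one almost everywhere. So the inequalities on radial functions are exactly the inequalities for the law of the distances.

The function $\psi$ decreases up to $r_*=(3/s)^{1/s}$ and increases afterwards. Lemma \ref{shift} only shifts spins upwards, and does not use (H1). Hence that lemma and the proofs of Theorem \ref{thmlower}(a),(b) apply to the phase $\psi(r_*+x)-\psi(r_*)$. This gives the negative statements.

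For the positive statement, let $\psi_k=\psi$ on $[1/k,\infty)$, and extend $\psi_k$ to the left by the second order Taylor polynomial of $\psi$ at $1/k$. The function $\psi''(r)=s(s-1)r^{s-2}+3r^{-2}$ is bounded below, is bounded on $[1/k,\infty)$, and is positive near $0$ and at $r_*$. So for large $k$ the phases $\psi_k(r_*+x)-\psi(r_*)$ satisfy (H1) and (H2) with a common $\kappa$ and a common $\rho(r)=c\min(r^2,r^{s\wedge1})$. If $d\geq2$ or $s\geq2/3$, Theorem \ref{thmgap} applies to them with the same data. We obtain translation invariant Gibbs measures $\nu^{(k)}$ for $\psi_k$, whose (SGq) constants and moments are bounded uniformly in $k$.

Let $\nu$ be a weak limit point. It is tempered and translation invariant, and it satisfies (SGq). The functions $e^{-\psi_k}$ are uniformly bounded and converge pointwise to $e^{-\psi}\I_{(0,\infty)}$. By dominated convergence, the local specifications converge in total variation, locally uniformly in the boundary conditions. Hence $\nu$ is a Gibbs measure for $\psi$.
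\end{proof}

\section{Conclusion.}
For single-well phases and uniformly convex gradient interactions, the Spectral Gap inequality in infinite volume does not require the inequality at one site, nor on any torus. For phases of power growth $0<s<2$ we found exactly when it holds, at every coupling, and we found the exponent of the relaxation when it fails.

Several questions remain. We have not addressed uniqueness of the Gibbs measure. On the Heisenberg group the positive result concerns radial functions only. For $d=1$ and $s<2/3$ we have not decided (SGq) with $q<2$. Finally, we do not claim that the growth conditions are necessary for $d\geq2$, and bounded pinning potentials are not covered.

\end{document}
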